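# Learning curves for the inverse Ising problem in the spin-glass phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the reconstruction error of local estimators for the couplings of the Sherrington–Kirkpatrick model at every temperature, when the number of observations is proportional to the number of spins. The result covers all smooth, uniformly convex cost functions with a ridge penalty. The error is given by a convex variational problem which involves the teacher only through the weights and magnetisations of its pure states. For $\beta\le1$ and vanishing penalty, it reduces to the replica prediction of Bachschmid-Romano and Opper, and a quadratic cost function is optimal. This optimality ends exactly at $\beta=1$. For every $\beta>1$ the quadratic and mean field estimators are inconsistent, even after the best rescaling, while penalised pseudo-likelihood remains consistent.

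## 1 Introduction

Ising models are fitted to data in fields from neuroscience to protein structure prediction [1]. Since the likelihood is intractable, one usually inverts the empirical correlation matrix or minimises a local cost function such as the pseudo-likelihood. To choose between these methods, one would like to know their errors when data are scarce.

Bachschmid-Romano and Opper [2] computed these errors for dense teacher networks by replica and cavity arguments; see also Berg [3], and [4] for sparse teachers. They found that a quadratic cost is the best local cost. Their calculation is not rigorous and assumes a paramagnetic teacher. They left open the spin-glass phase, where they suggested that quadratic costs might become inconsistent and lose to pseudo-likelihood.

Rigorous work has taken two other routes. Polynomial sample bounds are known for the Sherrington–Kirkpatrick (SK) model, including at low temperature [5, 6], but these do not give learning curves. Exact curves are known for finite Gaussian mixtures [7], and extend to other data under an assumed central limit theorem [8], which can fail [9]. A spin glass has infinitely many states with unbounded covariances, and no such limit theorem is given in advance.

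We prove the learning curve for the SK teacher at all temperatures (Theorem 1). We then show that quadratic costs are optimal for $\beta\le1$ (Theorem 2) and inconsistent for $\beta>1$ (Theorem 3), which settles the question raised in [2]. For $\beta>1$ we use two recent preprints on the overlap distribution [10, 11], whose statements are recalled in Section 3.

Section 2 fixes the setting. Sections 3 and 4 describe the teacher's pure states. Section 5 gives the learning curve, Sections 6 and 7 treat the two phases, and Section 8 discusses what remains open. The longer proofs are in the appendices.

## 2 Local learning in the teacher–student scenario

The teacher has spins $\sigma_0,\dots,\sigma_N$ with Boltzmann weight $\exp(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j)$, where $\beta>0$ and the $J_{ij}$ are independent $\mathcal N(0,1/N)$. The student estimates $g=(J_{01},\dots,J_{0N})$.

Let $J$ be the coupling matrix of spins $1,\dots,N$ and $\mu$ its Gibbs measure. This *cavity measure* is independent of $g$. A local cost sees a configuration only through $x=\sigma_0(\sigma_1,\dots,\sigma_N)$, whose law is
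$$\nu(x)=e^{\beta g\cdot x}\mu(x)/Z_0,\qquad Z_0=\mu(\cosh\beta g\cdot x)\ge1 .$$
The normalisation $Z_0$ is tight, and
$$\mu(f)\le Z_0\,\nu(f)\quad\text{for every even } f\ge0. \tag{1}$$

From independent samples $x_1,\dots,x_M$, the student computes the minimiser $\hat w$ of
$$\mathcal L(w)=\frac1M\sum_{k=1}^M\Phi(w\cdot x_k)+\frac\lambda2|w|^2 .$$
The reconstruction error is $\varepsilon_N=|\hat w-g|^2$.

We call $\Phi$ *admissible* if $\Phi''$ is Lipschitz and lies between two positive constants, and we then normalise $\min\Phi=\Phi(h_0)=0$. The quadratic costs $\frac12(h-h_0)^2$ are admissible. The pseudo-likelihood cost $\Phi_{\rm PL}(h)=\ln(1+e^{-2\beta h})$ becomes admissible once any positive multiple of $h^2$ is added.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $C=\nu(xx^\top)$ and $C^0=\mu(xx^\top)$. The symbol $o_L(1)$ denotes a quantity that vanishes as $N\to\infty$ and then $L\to\infty$. Estimates hold in probability. When limits are needed, we take a subsequence on which the countably many tight quantities in use converge jointly in law, and make the convergence almost sure by Skorokhod's representation.

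## 3 Cavity approach I: pure states

Let $\zeta$ be the Parisi measure and $q=\max\operatorname{supp}\zeta$. For $\beta\le1$ one has $\zeta=\delta_0$ [12, Remark 2]. For $\beta>1$ we use two results.

- The support of $\zeta$ is $[0,q]$ with $q>0$, and $\zeta$ has an atom at $q$ (Lopatto [10]).
- The array of absolute overlaps of replicas from $\mu$ converges in law to that of the Ruelle cascade with overlap law $\zeta$ (Aronow and Lopatto [11]).

**Proposition 1.** *Let $\beta>1$. There are disjoint sets $A_\gamma=-A_{-\gamma}$, $\gamma\in\mathbb Z\setminus\{0\}$, constructed independently of $g$ and symmetrically in the sites, with the following properties. Write $\mu_\gamma=\mu(\cdot\mid A_\gamma)$, $m_\gamma=\mu_\gamma(x)$ and $\xi=x-m_\gamma$.*

1. *Each $\mu(A_\gamma)$ is bounded away from zero in probability, and $\sum_{|\gamma|\le n}\mu(A_\gamma)=1-o_n(1)$.*
2. *$|m_\gamma|^2/N\to q$. For $\gamma'\ne\pm\gamma$, the difference $q-|m_\gamma\cdot m_{\gamma'}|/N$ is bounded away from zero in probability.*
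3. *For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$\sup_{|u|\le\sqrt N}\mu_\gamma(|u\cdot\xi|>\epsilon N)\le e^{-cN}. \tag{2}$$

*For $\beta\le1$ the same holds with the single state $A_1=\{\pm1\}^N$.*

The proof is in Appendix A. Put $p_\gamma=\nu(A_\gamma)$ and $\nu_\gamma=\nu(\cdot\mid A_\gamma)$. The teacher's *profile* $\mathcal D_N$ consists of the weights $(p_\gamma)$ and the empirical law, over sites $i$, of the sequence $(m_{\gamma,i})_{\gamma>0}$. Profiles lie in a compact space.

We denote a limiting profile by $\mathcal D=((p_\gamma),\mathsf P)$, with coordinate variables $\mathsf m_\gamma$ under $\mathsf P$, and put $q_{\gamma\gamma'}=\mathsf P(\mathsf m_\gamma\mathsf m_{\gamma'})$.

## 4 Cavity approach II: TAP covariances

Adjoin to the variables $\mathsf m_\gamma$ a standard semicircular element $\mathsf s$ which is free from them. Let $\tau$ be the resulting trace, and $L^2(\tau)$ the closure of the real polynomials in these elements. Define
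$$\chi_\gamma=\Big(\frac1{1-\mathsf m_\gamma^2}+\beta^2(1-q)-\beta\,\mathsf s\Big)^{-1}.$$
This is the inverse TAP Hessian [13]. For $\beta<1$ it is known to describe the covariance [14, 15]. We need it within each pure state. Let $C_\gamma=\mu_\gamma(\xi\xi^\top)$.

**Proposition 2.** *For every $\beta>0$ the following hold.*

1. *$\sup_{\|A\|\le1}\operatorname{Var}_{\mu_\gamma}(\xi^\top A\xi/N)\to0$.*
2. *The operator $\chi_\gamma$ exists and is positive, with $\tau(\chi_\gamma)=1-q$. The matrices $J$, $\operatorname{diag}m_\gamma$, $\min(C_\gamma,L)$ converge jointly in noncommutative distribution to $\mathsf s$, $\mathsf m_\gamma$, $\min(\chi_\gamma,L)$. Moreover $\operatorname{tr}(C_\gamma-L)_+=o_L(1)$.*

*For $\beta>1$, in addition:*

3. *$p_\gamma/p_{-\gamma}=e^{2\beta b_\gamma}$, where, given $\mathsf P$, the $b_\gamma$ are centred Gaussian with covariance $q_{\gamma\gamma'}$.*
4. *Almost surely, no nonzero $c\in\ell^1$ makes $\sum_{\gamma>0}c_\gamma\mathsf m_\gamma$ vanish or $\sum_{\gamma>0}c_\gamma\mathsf m_\gamma^2$ constant.*

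The proof is in Appendix B. Part 1 is the condition of Bai and Zhou [16].

## 5 The learning curve

The order parameter is a pair $\mathsf w=(a,W)$. Here $a=(a_\gamma)$ is real with $a_{-\gamma}=-a_\gamma$, and $a=0$ if $\beta\le1$. The family $W=(W_0,(W_\gamma)_\gamma)$ has components in $L^2(\tau)$.

The operator $W_0$ maps the teacher vector to the mean of the student vector, and $W_\gamma$ describes the noise due to the data in state $\gamma$. The offsets $a_\gamma$ are free because $|m_\gamma|$ is of order $\sqrt N$, so that changing $w\cdot m_\gamma$ costs no penalty.

Let $X$ be an isonormal Gaussian process on the Hilbert space of such families $W$. Define
$$v_\gamma=a_\gamma+\beta\,\tau(\chi_\gamma W_0)+X(\chi_\gamma^{1/2}W),\qquad s_\gamma=\tau(\chi_\gamma^{1/2}W_\gamma).$$
Thus $v_\gamma$ is Gaussian with variance $\|\chi_\gamma^{1/2}W\|^2$. Let $\mathcal H$ be the space of pairs with
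$$\|\mathsf w\|^2=\|W\|^2+\sum_\gamma p_\gamma\mathbb Ev_\gamma^2<\infty .$$
For $\mathsf w\in\mathcal H$ with all $s_\gamma\ge0$, put
$$\mathcal F(\mathsf w)=\frac\lambda2\|W\|^2+\sum_\gamma p_\gamma\inf\big\{\mathbb E\,\Phi(v_\gamma+U):\ \alpha p_\gamma\,\mathbb EU^2\le s_\gamma^2\big\}, \tag{3}$$
where the infimum is over random variables $U$. Convex programmes of this type appear in [17].

The functional $\mathcal F$ is convex, and strongly convex in $W$. Hence the $W$-components of all minimising sequences converge to the same limit $W^\star$.

**Theorem 1.** *Let $\beta,\alpha,\lambda>0$, let $\Phi$ be admissible, and let $M/N\to\alpha$. Along any subsequence on which $\mathcal D_N$ converges in law to $\mathcal D$, the pair $(\mathcal D_N,\varepsilon_N)$ converges in law to $(\mathcal D,\varepsilon)$, where*
$$\boxed{\ \varepsilon=\|W_0^\star-1\|^2+\sum_\gamma\|W_\gamma^\star\|^2\ }$$

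The proof occupies Appendices C and D. For $\beta\le1$ the profile is trivial, so $\varepsilon_N$ converges in probability to a constant. For $\beta>1$ the profile is random.

To compare with [2], introduce the Moreau envelope
$$\mathcal M_t(v)=\min_h\Big[\Phi(h)+\frac{(h-v)^2}{2t}\Big].$$
By Lagrange duality, the infimum in (3) equals $\sup_{t>0}[\mathbb E\mathcal M_t(v_\gamma)-s_\gamma^2/(2\alpha p_\gamma t)]$. Each pure state therefore contributes one term of the type found in [2], and the states are coupled through the noncommuting operators $\chi_\gamma$.

## 6 The optimal local cost function for $\beta\le1$

**Theorem 2.** *Let $\beta\le1$ and $\alpha>1$. As $\lambda\downarrow0$, every limit point of $\varepsilon$ equals $(1-R)^2+(1+\beta^2)s^2$, for a pair $(R,s)$ with $s\ge0$ that minimises*
$$\sup_{t>0}\Big[\mathbb E\mathcal M_t\big(\beta R+\sqrt{R^2+s^2}\,Z\big)-\frac{s^2}{2\alpha t}\Big],\qquad Z\sim\mathcal N(0,1).$$
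*Every such limit point is at least*
$$\frac{(1+\beta^2)^2}{(\alpha-1)\beta^2+(1+\beta^2)^2},$$
*and a quadratic cost attains this value.*

These are the free energy and optimal error predicted in [2].

*Proof.* There is one state, with $\chi\ge(1+\beta)^{-2}$, $\tau(\chi)=1$ and $\tau(\chi^{-1})=1+\beta^2$. Decompose orthogonally
$$\chi^{1/2}W_0=R\chi^{1/2}+E_0,\qquad \chi^{1/2}W_1=s+E_1,$$
and put $e^2=\|E_0\|^2+\|E_1\|^2$. Then $v\sim\mathcal N(\beta R,R^2+s^2+e^2)$.

The infimum in (3) is continuous in $(R,s,e)$, and coercive because $\alpha>1$. If $e>0$, replacing $(s,e)$ by $(\sqrt{s^2+e^2},0)$ preserves the law of $v$ and enlarges the ball available to $U$. This strictly lowers the infimum, which is convex in the radius and vanishes only when the radius reaches $\|v-h_0\|_{L^2}$. Hence $e\to0$ as $\lambda\downarrow0$, and the first claim follows.

Write $v=R(\beta+Z_0')+sZ_1'$ with independent standard Gaussians $Z_0',Z_1'$. At a minimiser $(R,s)\ne0$, let $\ell=\Phi'(v+U)$, a nonzero function of $v$, and let $\kappa=\mathbb E\,\partial_v\ell$. Stationarity in $R$ and $s$ gives
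$$\beta\,\mathbb E\ell+R\kappa=0,\qquad \alpha s^2\kappa^2=\mathbb E\ell^2 .$$
Bessel's inequality gives $\mathbb E\ell^2\ge(\mathbb E\ell)^2+(R^2+s^2)\kappa^2$. Therefore
$$(\alpha-1)s^2\ge R^2(1+\beta^2)/\beta^2,$$
which also holds when $(R,s)=0$. Minimising the error over $R$ yields the bound. For a quadratic cost $\ell$ is affine, so equality holds, and $R=\beta h_0/(1+\beta^2)$ can be chosen freely. ∎

## 7 Asymptotics in the spin-glass phase

Up to a scalar factor, all quadratic costs give the same estimator. Without a penalty, this family contains both the optimal and the mean field estimator of [2].

**Theorem 3.** *Let $M/N\to\infty$, at any rate.*

1. *Let $\beta>1$, let $\lambda=\lambda_N\in[0,1]$, and let $\hat w$ be a minimiser for $\Phi(h)=\frac12(h-1)^2$. Then $\min_{\kappa\in\mathbb R}|\kappa\hat w-g|^2$ is bounded away from zero in probability.*
2. *For every $\beta>0$, the cost $\Phi_{\rm PL}$ with $\lambda=(N/M)^{1/4}$ gives $\varepsilon_N\to0$ in probability.*

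The proof is in Appendix E. A diagonal argument transfers the comparison to fixed $\alpha$. For every $\beta>1$ and $\delta>0$, once $\alpha$ is large enough, pseudo-likelihood beats each optimally rescaled estimator of part 1 with asymptotic probability at least $1-\delta$.

The reason for the failure is that spin $0$ is frozen to different degrees in different states. No single slope of a linear fit suits all of them.

## 8 Discussion and outlook

The local learning curves of the SK model are determined by its pure states at every temperature, and the optimality of quadratic costs is lost exactly at the spin-glass transition.

Theorem 1 has three limitations. It requires $\lambda>0$, so the limit $\lambda\downarrow0$ is taken after $N\to\infty$. For $\beta>1$ it expresses the error through the profile, whose limiting law we have not computed. Finally, it does not cover $\Phi_{\rm PL}$ itself, because the last step of the proof uses uniform convexity. It would be interesting to remove these restrictions and to find the best local cost for $\beta>1$ at finite $\alpha$.

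## Appendix A. Construction of the pure states

**Overlaps above $q$.** We first show that, for each $\epsilon>0$ and with probability tending to one,
$$\mu^{\otimes2}\big(|x\cdot x'|/N\ge q+\epsilon\big)\le e^{-cN}. \tag{4}$$
Let $\varphi(s,y)$ solve the Parisi equation with $\varphi(1,y)=\ln\cosh y$. Let
$$dY_s=\beta^2\zeta[0,s]\,\partial_y\varphi(s,Y_s)\,ds+\beta\,dB_s,\qquad Y_0=0 .$$
For $u\ge q$, put $\Gamma(u)=\mathbb E\tanh^2Y_u$. By [12, Proposition 1], $\Gamma(q)=q$ and $\Gamma'(q)=\beta^2\mathbb E\operatorname{sech}^4Y_q\le1$.

By Girsanov's theorem, the density of $(Y_s)_{s\le u}$ relative to $\beta B$ is proportional to $\cosh(Y_u)\exp(-\int\varphi(s,Y_s)\,\zeta(ds))$. Since $\varphi$ is even and convex, Prékopa's theorem shows that $Y_u$ has density $\cosh(y)\rho_u(y)$ with $\rho_u$ even and log-concave. Itô's formula gives, for $u>q$,
$$\Gamma''(u)=2\beta^4\int(2\operatorname{sech}^3y-3\operatorname{sech}^5y)\,\rho_u(y)\,dy .$$
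The bracket changes sign once as $|y|$ grows, from negative to positive, and its integral is $\pi-9\pi/8<0$. Since $\rho_u$ decreases in $|y|$, we get $\Gamma''<0$. Hence $\Gamma(u)<u$ on $(q,1]$.

Apply the Guerra–Talagrand bound [12, Theorem 6] to two replicas with overlap $u>q$. Take their fields identical on $[0,u]$ and independent on $[u,1]$, with distribution function $\frac12\zeta[0,s]$ before $u$ and $1$ afterwards. At Lagrange multiplier $\theta=0$, the two-dimensional Parisi solution equals $2\varphi$ on the diagonal. Its $\theta$-derivative at time $u$ is $\tanh^2$ and is transported by $Y$, and its second $\theta$-derivative is bounded. The constrained free energy is therefore at most
$$2\mathcal P+\theta(\Gamma(u)-u)+O(\theta^2),$$
where $\mathcal P$ is the Parisi free energy. A small $\theta>0$, the Parisi formula [18], Gaussian concentration and spin-flip symmetry give (4).

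**The states.** Let $\beta>1$; we follow Talagrand's construction [19]. By [10, 11] and the structure of cascades with an atom at the top [19, 20], the relation "absolute overlap $q$" divides the limiting replicas into infinitely many classes. Their frequencies are positive and sum to one.

Any limit of the signed array has a Dovbysh–Sudakov representation [20]. The vectors representing one class have scalar products $\pm q$ with each other, and by continuity with themselves. They therefore equal $\pm h$ for a single vector $h$.

Draw replicas from $\mu$ and keep the first of each class. Let $A_\gamma$ contain the configurations whose overlap with the $\gamma$th retained replica is at least $q-\delta_N$, where $\delta_N\to0$ slowly. Put $A_{-\gamma}=-A_\gamma$, and assign each configuration to the first set containing it. This gives parts 1 and 2. After removing a vanishing mass, we also have $x\cdot m_\gamma/N\ge q-o(1)$ for *every* $x\in A_\gamma$. For $\beta\le1$ this last property is trivial.

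Suppose that $E=\{x\in A_\gamma:u\cdot\xi>\epsilon N\}$ has mass at least $e^{-cN}$, and let $m_E$ be its mean. For small $c$, (4) gives $|m_E|^2/N\le q+\epsilon^2/2$. Since $m_E\cdot m_\gamma/N\ge q-o(1)$, it follows that $|m_E-m_\gamma|^2<\epsilon^2N$. This contradicts the definition of $E$ and proves (2). ∎

We record two consequences. First, a net argument shows that for each $\epsilon$ there are $\delta,c>0$ with
$$\mu_\gamma(|\Pi\xi|>\epsilon\sqrt N)\le e^{-cN}\quad\text{for all projections $\Pi$ of rank at most }\delta N. \tag{5}$$
In particular, $\operatorname{tr}(C_\gamma-L)_+=o_L(1)$.

Second, properties 1–3 survive reweighting by a density that is bounded in $L^2$ and bounded below in probability, and the means move by $o(\sqrt N)$. Two families with these properties agree up to relabelling and vanishing mass. Indeed, sets with a substantial intersection have close means by (2), while distinct states do not.

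Adding one spin is such a reweighting. So is changing the coupling variance by a factor $1+O(1/N)$. We may therefore *match the states of systems that differ by one spin*.

## Appendix B. Covariances within a state

The first lemma is a version of the approximate linearity of conditional means, due to Hall and Li [21].

**Lemma 1.** *Let $\rho$ be the law of a vector $\xi$ with $|\xi|\le2\sqrt N$ that satisfies (2). Let $B_1,B_2$ be matrices of bounded norm and $\mathcal V\subset L^2(\rho)$ a space of dimension $O(N)$, all independent of $g$. Put $z_a=B_ag\cdot\xi$. Suppose that $\xi^\top B_aB_b^\top\xi/N\to\Theta_{ab}$ in $\rho$-probability, and let $Z\sim\mathcal N(0,\Theta)$.*

*If $\psi$ and its first two derivatives grow at most exponentially, then, uniformly over $f$ in the unit ball of $\mathcal V$,*
$$\rho(\psi(z)f)=\mathbb E\psi(Z)\,\rho(f)+\mathbb E\nabla\psi(Z)\cdot\rho(zf)+o(1).$$

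*Proof.* Let $P$ project onto the eigenvalues of $\rho(\xi\xi^\top)$ below $L$. By (5), replacing $\xi$ by $P\xi$ costs $o_L(1)$. At the same cost, replace $\Theta$ by the covariance of $z$ given $\xi$.

Let $r(\xi)$ be $\psi(z)$ minus its Gaussian chaoses of orders zero and one. Gaussian interpolation bounds the kernel $k(\xi,\xi')=\mathbb E_g[r(\xi)r(\xi')]$ by $O(\varrho^2)$, where
$$\varrho=\max_{a,b}|\xi^\top PB_aB_b^\top P\xi'|/N .$$
We have $\rho^{\otimes2}(\varrho^2)=O(L^2/N)$, and (2) gives $\rho^{\otimes2}(\varrho>\epsilon)\le e^{-cN}$. Thus $\|k\|_{\rm HS}^2=o(1/N)$. If $\Pi$ projects onto $\mathcal V$, then
$$\mathbb E_g\|\Pi r\|^2=\operatorname{Tr}\Pi k\le\sqrt{\dim\mathcal V}\,\|k\|_{\rm HS}\to0.\qquad∎$$

The second lemma uses an energy increment, as in weak regularity [22].

**Lemma 2.** *For $\rho$ as above and $\delta>0$, there is a partition into $O_\delta(1)$ cells such that every form $\xi^\top A\xi/N$ with $\|A\|\le1$ has mean conditional variance at most $\delta$.*

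*Proof.* For a cell $E$, put $C_E=\rho(\xi\xi^\top\mid E)$ and $G_E=(1+C_E)^{-1}$. The energy $\sum_E\rho(E)\operatorname{tr}G_E$ lies in $[0,1]$.

If some form violates the claim, split each cell according to whether the form exceeds its cell mean. For a child $E'$ of $E$, write $\Delta=C_{E'}-C_E$. Then $\sum\rho(E')\operatorname{tr}|\Delta|\ge\delta/8$, and the energy increases by
$$\sum\rho(E')\operatorname{tr}(G_E\Delta G_{E'}\Delta G_E).$$
Let $\Pi$ project onto the span of the eigenvectors of $C_E$ and $C_{E'}$ with eigenvalues above $L$. Its rank is at most $8N/L$. By (5), for $L=L(\delta)$ large,
$$\sum\rho(E')\operatorname{tr}|\Pi^\perp\Delta\Pi^\perp|\ge\delta/16 .$$
Since $G_E^2\succeq(1+L)^{-2}\Pi^\perp$ and $G_{E'}\succeq(1+L)^{-1}\Pi^\perp$, the increase is at least $(1+L)^{-3}(\delta/16)^2$. The process therefore stops after $O_\delta(1)$ steps. ∎

**Proof of Proposition 2.** Fix $\gamma$, and put
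$$K=\operatorname{diag}\big((1-m_{\gamma,i}^2)^{-1}\big)+\beta^2(1-q)-\beta J,\qquad F=2+\frac{\xi^\top A\xi}{4N}\in[1,3].$$
We claim that, for a fixed site $i$,
$$\mu_\gamma\big(F\,(K\xi)_i\,\phi\cdot x\big)=\mu_\gamma(F)\,\phi_i+o(1), \tag{6}$$
uniformly over $\|A\|\le1$ and $\phi^\top(1+C^0)\phi\le1$.

Remove spin $i$. Let $\mu'_\gamma$ be the matched state, with mean $m'$, and let $g'$ be the removed row. Put $b=g'\cdot m'$ and $z=g'\cdot(x'-m')$. Up to vanishing mass,
$$\mu_\gamma\propto e^{\beta x_i(b+z)}\mu'_\gamma .$$
Lemma 1, with variance $1-q$, gives $m_{\gamma,i}=m+o(1)$ with $m=\tanh\beta b$, and $\mu_\gamma(z)=\beta(1-q)m+o(1)$. In particular, $K_{ii}$ is tight, and
$$(K\xi)_i=u(x_i,z)+o(1),\qquad u(\sigma,z)=\frac{\sigma-m}{1-m^2}-\beta\big(z-\beta(1-q)\sigma\big).$$

Apply Lemma 2 to $\mu'_\gamma$. The partition is independent of $g'$, and $F$ may be replaced by a function constant on cells. The error vanishes with $\delta$, since $u$ has bounded fourth moments. By (1), applied to site $i$, the function $\phi\cdot x-\phi_ix_i$ is bounded in $L^2(\mu'_\gamma)$.

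Now use Lemma 1 with the space of cellwise affine functions and
$$\psi(z)=\sum_{\sigma=\pm1}e^{\beta\sigma(b+z)}u(\sigma,z).$$
For $Z\sim\mathcal N(0,1-q)$, direct calculation gives $\mathbb E\psi(Z)=\mathbb E\psi'(Z)=0$. Thus the coordinates other than $i$ contribute $o(1)$ to (6). The same lemma with an extra factor $\sigma$ shows that coordinate $i$ contributes $\mu_\gamma(F)\phi_i+o(1)$. This proves (6).

Call a sequence of matrices *null* if its empirical singular value law tends to $\delta_0$. Null sequences form an ideal among the sequences whose singular value laws are tight. By exchangeability, (6) holds for all but $o(N)$ sites. Hence $C_FK-\mu_\gamma(F)$ is null, where $C_F=\mu_\gamma(F\xi\xi^\top)$. Taking $A=0$ shows that $C_\gamma K-1$ and its transpose are null. So is
$$C_F-\mu_\gamma(F)C_\gamma=C_F(1-KC_\gamma)+\big(C_FK-\mu_\gamma(F)\big)C_\gamma .$$
By (5), this matrix tends to zero in normalised trace norm. Pairing it with $A$ proves part 1.

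The matrix $J$ is asymptotically free from deterministic diagonal matrices. On $\{\|J\|\le3\}$, each mixed moment concentrates with exponential rate $N^2$ [23]. Bounded diagonal matrices have nets of size $e^{O(N)}$, so freeness also holds for diagonal matrices depending on $J$.

Since $C_\gamma\succeq0$ and $C_\gamma K-1$ is null, the limiting spectral law of $K$ is carried by $(0,\infty)$. By (5),
$$\operatorname{tr}\big|C_\gamma-\max(K,1/L)^{-1}\big|=o_L(1).$$
Together with $\operatorname{tr}C_\gamma\to1-q$, this proves part 2. Part 3 follows from Lemma 1, with $b_\gamma=\lim g\cdot m_\gamma$.

For part 4, consider all $N+1$ spins. In the matched states, spin $0$ has magnetisations $\tanh\beta b_\gamma$, and the other sites have limiting empirical law $\mathsf P$. Exchangeability implies that $(\tanh\beta b_\gamma)_\gamma\in\operatorname{supp}\mathsf P$ almost surely. Given $\mathsf P$, the support of the Gaussian vector $b$ contains every multiple of $(q_{\gamma\gamma_0})_\gamma$.

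A relation $\sum c_\gamma\mathsf m_\gamma=0$ therefore implies $\sum c_\gamma\tanh(tq_{\gamma\gamma_0})=0$ for all $t$. All odd Taylor coefficients of $\tanh$ are nonzero, so $\sum c_\gamma(q_{\gamma\gamma_0}/q)^{2k+1}=0$ for every $k$. Letting $k\to\infty$ gives $c_{\gamma_0}=0$. The argument for squares is the same, using $\tanh^2=1-\tanh'$. ∎

## Appendix C. Limits of student vectors

We now fix a convergent sequence of teachers and use the norm $\|w\|^2=w^\top(1+C)w$. A *simple vector* has the form
$$w=Bg+\sum_\gamma c_\gamma m_\gamma/N,$$
where the sum is finite and $B$ is a polynomial in the matrices of Proposition 2(2). All coefficients are rational. Its *label* is $(a',W_0')$, where $a'_\gamma=\lim w\cdot m_\gamma$ and $W_0'$ is the limit of $B$. We regard labels as elements of the subspace $\mathcal H_0\subset\mathcal H$ on which all $W_\gamma$ vanish, and write $v'_\gamma$ for their fields.

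Since $g$ is independent of $\mu$, the moment $\nu((w\cdot x)^4)$ is bounded. Quadratic forms in $g$ converge to the corresponding traces.

**Lemma 3.** *The labels are dense in $\mathcal H_0$. For a simple vector $w$, the law of $w\cdot x$ under $\nu_\gamma$ converges to that of $v'_\gamma$.*

*Any sequence $\phi$ with bounded $\|\phi\|$ has, along a subsequence, a weak limit $(a,W_0)\in\mathcal H_0$, with fields $v_\gamma$. This means that, for every simple $w$ and Lipschitz $f$,*
$$\phi\cdot w\to\tau(W_0^*W_0'),\qquad \nu_\gamma\big(f(w\cdot x)\,\phi\cdot x\big)\to\mathbb E[f(v'_\gamma)v_\gamma]. \tag{7}$$
*The bound on $|\phi|$ can be dropped if $\phi\cdot Bg\to\tau(W_0^*W_0')$ is already known for some $W_0\in L^2(\tau)$.*

*Proof.* Bounded operators are dense among the $W_0$, by spectral truncation. Kaplansky's theorem and the integrability of $\sum p_\gamma\chi_\gamma$ then give density of polynomials. The terms $m_{\gamma'}/N$ produce the offsets $(q_{\gamma\gamma'})_\gamma$. By Proposition 2(4), these span a dense set of odd sequences in $\ell^2(p)$.

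Apply Lemma 1 to $\mu_\gamma$ and the affine functions, with $\psi(z)=e^{\beta z_1}f(a'_\gamma+z_2)$, $B_1=1$ and $B_2=B$. Its covariance hypothesis is Proposition 2(1), and $\phi\cdot x$ is bounded in $L^2(\mu_\gamma)$ by (1). For smooth $f$ we obtain the stated law, and
$$\nu_\gamma\big(f(w\cdot x)\,\phi\cdot x\big)=\mathbb Ef(v'_\gamma)\;\phi\cdot(m_\gamma+\beta C_\gamma g)+\mathbb Ef'(v'_\gamma)\;\phi^\top C_\gamma Bg+o(1).$$

Define $a_\gamma=\lim\phi\cdot m_\gamma$, and define $W_0$ by Riesz representation of the limits of $\phi\cdot Bg$. Since $\phi^\top C_\gamma\phi$ is bounded, Cauchy–Schwarz lets us replace $C_\gamma$ by $\min(C_\gamma,L)$ at cost $o_L(1)$. Hence $\phi^\top C_\gamma Bg\to\tau(W_0^*\chi_\gamma W_0')$. Gaussian integration by parts gives (7), and approximation extends it to Lipschitz $f$.

Taking $f$ affine and using duality gives $\mathbb Ev_\gamma^2\le\liminf\nu_\gamma((\phi\cdot x)^2)$. Thus the limit lies in $\mathcal H_0$. ∎

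## Appendix D. Proof of Theorem 1

**Step 1: an auxiliary problem.** Define $\Phi_T$ by
$$\Phi_T(h_0)=\Phi_T'(h_0)=0,\qquad \Phi_T''(h)=\Phi''(h)e^{-|h-h_0|/T}.$$
Then $\Phi_T\uparrow\Phi$, the derivative $\Phi_T'$ is bounded, and $\ln\Phi_T''$ is Lipschitz. Replace $\Phi$ by $\Phi_T$, and add $\frac\eta2w^\top Cw$ to the cost, with $\eta>0$. The corresponding functional $\mathcal F_{T,\eta}$ is (3) with $\Phi_T$, plus $\frac\eta2\sum p_\gamma\mathbb Ev_\gamma^2$. We drop the index $T$ until Step 7.

In Steps 2–4 we transform $w\mapsto\Lambda^{1/2}w$ and $x\mapsto\Lambda^{-1/2}x$, where $\Lambda=\lambda+\eta C$. The penalty becomes $|w|^2/2$. The data then satisfy $|x|=O(\sqrt N)$ and $\|\nu(xx^\top)\|=O(1)$, and each transformed $m_\gamma$ has bounded length.

Put $S_\gamma=\nu_\gamma(xx^\top)$. The density of $\nu_\gamma$ relative to $\mu_\gamma$ is bounded in $L^2$. Hence (2) holds under $\nu_\gamma$, and $x^\top Ax/N-\operatorname{tr}AS_\gamma\to0$, uniformly over bounded $A$ independent of $x$.

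**Step 2: removing one sample.** This step follows the leave-one-out method of [24]. Let $\hat w_{(k)}$ and $H_k$ be the minimiser and Hessian without sample $k$, and let $H$ be the full Hessian at $\hat w$. Put
$$t_k=\frac{x_k^\top H_k^{-1}x_k}M,\qquad \ell_k=\mathcal M'_{t_k}(\hat w_{(k)}\cdot x_k),\qquad \delta_k=-\frac{\ell_k}MH_k^{-1}x_k .$$
Both $\delta_k$ and $\hat w-\hat w_{(k)}$ have length $O(N^{-1/2})$. The quantity $d=\max_{j\ne k}|x_j\cdot\delta_k|$ is bounded. It tends to zero by (2) and a union bound, because the states exhaust the mass.

Since $\ln\Phi''$ is Lipschitz, the gradient of the cost at $\hat w_{(k)}+\delta_k$ has $H_k^{-1}$-norm $O(dN^{-1/2})$. The Hessians between this point and $\hat w$ dominate a fixed multiple of $H_k$. Therefore
$$N\,\mathbb E|\hat w-\hat w_{(k)}-\delta_k|^2\to0. \tag{8}$$
It follows that $\Phi'(\hat w\cdot x_k)=\ell_k+o(1)$, and that $H$ minus the term of sample $k$ lies between $(1\pm o(1))H_k$. In particular, for $x_k\in A_\gamma$,
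$$t_k=t_\gamma+o(1),\qquad t_\gamma=\operatorname{Tr}(S_\gamma H^{-1})/M .$$

**Step 3: the fluctuating part is Gaussian.** Let $\bar w=\mathbb E\hat w$, averaged over the samples, and let $\omega=\hat w-\bar w$. Write $\mathbb E_k$ for expectation given the first $k$ samples. By (8) and orthogonality of martingale increments,
$$\omega=\sum_kD_k+o_{L^2}(1),\qquad D_k=(\mathbb E_k-\mathbb E_{k-1})\delta_k .$$
Here $|D_k|=O(N^{-1/2})$ and $\|\mathbb E_{k-1}D_kD_k^\top\|=O(N^{-2})$. Hence $\phi\cdot\omega\to0$ for every bounded deterministic $\phi$.

Fix a bounded deterministic matrix $A$. For each $x$, the martingale with increments $d_k=x\cdot AD_k$ has bounded increments and bounded predictable variation
$$V(x)=x^\top\Sigma x/N,\qquad \|\Sigma\|=O(1).$$
Its fourth moment is therefore bounded uniformly in $x$.

For $x\sim\nu_\gamma$, (2) gives the Lindeberg condition. The product $\prod_k e^{id_k}/\mathbb E_{k-1}e^{id_k}$ has mean one, so
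$$\mathbb E\,e^{ix\cdot A\omega+V(x)/2}\to1 .$$
The same holds for $x-x'$, with $x,x'$ independent, and $V(x-x')=V(x)+V(x')+o(1)$. Moreover, $V(x)=\operatorname{tr}\Sigma S_\gamma+o(1)$. Computing a second moment gives, for every deterministic $|F|\le1$,
$$\nu_\gamma\big(Fe^{ix\cdot A\omega}\big)=\nu_\gamma(F)\,e^{-\operatorname{tr}(\Sigma S_\gamma)/2}+o(1).$$
Thus, under $\nu_\gamma$, the fields $x\cdot A\omega$ are asymptotically jointly centred Gaussian, and independent of all deterministic fields. Their second moments converge as well. Their covariances may still be random at this stage.

**Step 4: self-consistency.** Let $\phi(w)=\phi+A(w-\bar w)$, with $\phi$ and $A$ bounded and deterministic. The empirical law of
$$\big(\text{state of }x_k,\ \hat w_{(k)}\cdot x_k,\ \phi(\hat w_{(k)})\cdot x_k\big)$$
is asymptotically the law of $(\text{state of }x,\ \hat w\cdot x,\ \phi(\hat w)\cdot x)$ under $\nu$.

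To see this, take a bounded Lipschitz test function and expand the square of the difference. In the cross term for $k\ne l$, both samples can be removed from the estimators at cost $o(1)$. Indeed, this changes $\hat w_{(k)}$ by $O(N^{-1/2})$, independently of $x_k$. The two factors are then conditionally independent and centred. Bounded second moments allow test functions of linear growth.

Pass to limits of the bounded random quantities $t_\gamma$ and
$$\sigma_\gamma^2=\omega^\top S_\gamma\omega,\qquad \kappa_\gamma=\nu_\gamma\big(\mathcal M''_{t_\gamma}(\hat w\cdot x)\big),\qquad r_\gamma^2=\nu_\gamma\big(\mathcal M'_{t_\gamma}(\hat w\cdot x)^2\big).$$
Put $f_\gamma(h)=\mathbb E\mathcal M'_{t_\gamma}(h+\sigma_\gamma Z)$ with $Z\sim\mathcal N(0,1)$, and $Q_n=(1+\sum_{|\gamma|\le n}p_\gamma\kappa_\gamma S_\gamma)^{-1}$. Below, sums run over $|\gamma|\le n$, and $\simeq$ means equality up to $o_n(1)$. The remaining states contribute $o_n(1)$ because $\Phi'$ and $\Phi''$ are bounded.

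Test the stationarity equation $\hat w+M^{-1}\sum_k\Phi'(\hat w\cdot x_k)x_k=0$ against $\phi$ and against $A\omega$. Use (8), the empirical law above, and Step 3 with Gaussian integration by parts. This gives
$$\bar w\cdot\phi+\sum p_\gamma\nu_\gamma\big(f_\gamma(\bar w\cdot x)\,\phi\cdot x\big)\simeq0, \tag{9}$$
$$\omega^\top Q_n^{-1}A\omega\simeq\alpha^{-1}\sum p_\gamma r_\gamma^2\operatorname{tr}(S_\gamma AH^{-1}).$$
Next expand $\operatorname{tr}A=\operatorname{tr}(AH^{-1}H)$ by the Sherman–Morrison formula. Since $\mathcal M_t''=\Phi''/(1+t\Phi'')$ at the proximal point, we get
$$\operatorname{tr}(AH^{-1}Q_n^{-1})\simeq\operatorname{tr}A .$$

We may replace $A$ by $Q_nA$, because $Q_n$ is Lipschitz in finitely many bounded parameters. Hence
$$\operatorname{tr}(AH^{-1})\simeq\operatorname{tr}(AQ_n),\qquad \omega^\top A\omega\simeq\alpha^{-1}\sum p_\gamma r_\gamma^2\operatorname{tr}(S_\gamma Q_nAQ_n).$$

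Return to the original coordinates. By Proposition 2(1), $\nu_\gamma(xx^\top)-C_\gamma$ is a matrix of bounded rank plus one of vanishing normalised trace norm. Proposition 2(2) therefore identifies the limits of these bounded traces. With
$$Q=\Big(\lambda+\sum_\gamma p_\gamma(\eta+\kappa_\gamma)\chi_\gamma\Big)^{-1},\qquad W_\gamma=\sqrt{p_\gamma/\alpha}\;r_\gamma\,Q\chi_\gamma^{1/2}, \tag{10}$$
we obtain
$$t_\gamma=\frac{\tau(\chi_\gamma Q)}\alpha,\qquad |\omega|^2\to\sum_\gamma\|W_\gamma\|^2,\qquad \sigma_\gamma^2=\sum_{\gamma'}\|\chi_\gamma^{1/2}W_{\gamma'}\|^2. \tag{11}$$

**Step 5: the mean.** In the original coordinates, (9) reads $G(\bar w;\phi)\simeq0$, where
$$G(w;\phi)=w^\top\Lambda\phi+\sum p_\gamma\nu_\gamma\big(f_\gamma(w\cdot x)\,\phi\cdot x\big).$$
Let $\mathsf w_0=(a,W_0)$ be a weak limit of $\bar w$, and let $w$ be simple with label $\mathsf w'$. Since each $f_\gamma$ is nondecreasing,
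$$(\bar w-w)^\top\Lambda(\bar w-w)\le G(\bar w;\bar w-w)-G(w;\bar w-w).$$
The first term on the right vanishes. By (7), the limit of the second is $O((1+\|\mathsf w'\|)\|\mathsf w_0-\mathsf w'\|)$. Density of the labels shows that $\bar w$ is approximated *in norm* by simple vectors.

Complete $\mathsf w_0$ to $\mathsf w\in\mathcal H$ using (10). It follows that $\hat w\cdot x$ has limiting law $v_\gamma$ under $\nu_\gamma$, that $(\hat w\cdot x)^2$ is uniformly integrable, and that
$$|\hat w-g|^2\to\|W_0-1\|^2+\sum_\gamma\|W_\gamma\|^2. \tag{12}$$

**Step 6: identification.** Put $\ell_\gamma=\mathcal M'_{t_\gamma}(v_\gamma)$. The limit of (9), together with (10) and Gaussian integration by parts, gives for every $\mathsf w'\in\mathcal H$
$$\lambda\langle W,W'\rangle+\sum_\gamma p_\gamma\mathbb E[(\ell_\gamma+\eta v_\gamma)v'_\gamma]=\sum_\gamma\sqrt{p_\gamma/\alpha}\;r_\gamma s'_\gamma. \tag{13}$$
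By (10) and (11), $s_\gamma=\sqrt{\alpha p_\gamma}\,t_\gamma r_\gamma$. Thus $U_\gamma=-t_\gamma\ell_\gamma$ is feasible in (3), and $\Phi'(v_\gamma+U_\gamma)=\ell_\gamma$.

For any feasible competitor, convexity and Cauchy–Schwarz give
$$\mathbb E\Phi(v'_\gamma+U')\ge\mathbb E\Phi(v_\gamma+U_\gamma)+\mathbb E[\ell_\gamma(v'_\gamma-v_\gamma)]-\frac{r_\gamma(s'_\gamma-s_\gamma)}{\sqrt{\alpha p_\gamma}} .$$
Summing and using (13), we find
$$\mathcal F_{T,\eta}(\mathsf w')\ge\mathcal F_{T,\eta}(\mathsf w)+\tfrac12\min(\lambda,\eta)\|\mathsf w'-\mathsf w\|^2. \tag{14}$$
Every subsequential limit is therefore the unique minimiser of $\mathcal F_{T,\eta}$. This proves the theorem for the auxiliary problem.

**Step 7: removing $T$ and $\eta$.** Fix $\eta$, and write $\hat w_T$ and $\mathsf w_T$ for the auxiliary minimisers. The minimum values increase with $T$ and are at most $\Phi(0)$. By (14), $\mathsf w_T$ converges in $\mathcal H$. Hence the squares of the limiting fields are uniformly integrable, uniformly in $T$.

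This property passes to the training fields and to $v_\gamma+U_\gamma$. Indeed, strong convexity gives
$$|(\hat w_T-\hat w_{T,(k)})\cdot x_k|\le\frac N{\lambda M}\,|\Phi_T'(\hat w_{T,(k)}\cdot x_k)|,$$
and $|U_\gamma|\le|\Phi_T'(v_\gamma)|/(\alpha\lambda)$.

Since $0\le\Phi-\Phi_T\le O(1)(h-h_0)^2\min(1,|h-h_0|/T)$, we conclude that
$$\mathcal L(\hat w_T)\le\mathcal L(\hat w)+\tfrac\eta2\hat w^\top C\hat w+o_T(1),\qquad \mathcal F(\mathsf w_T)\le\mathcal F(\mathsf w')+\tfrac\eta2\|\mathsf w'\|^2+o_T(1).$$
Here $\hat w$ is the original estimator and $\mathsf w'$ is any feasible point.

It remains to bound $\hat w^\top C\hat w$. From $\mathcal L(\hat w)\le\Phi(0)$, uniform convexity and exchangeability, $\mathbb E(\hat w\cdot x_1)^2=O(1)$. Also,
$$|\hat w-\hat w_{(1)}|\le\sqrt N\,|\Phi'(\hat w\cdot x_1)|/(\lambda M).$$
Therefore $\mathbb E\,\hat w_{(1)}^\top C\hat w_{(1)}=\mathbb E(\hat w_{(1)}\cdot x_1)^2=O(1)$. Since $\|C\|\le N$, the same bound holds for $\hat w$.

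Let $N\to\infty$, then $T\to\infty$, then $\eta\to0$. Strong convexity gives $|\hat w_T-\hat w|\to0$, and $\mathsf w_T$ becomes a minimising sequence for $\mathcal F$. The theorem follows from (12). ∎

## Appendix E. Proof of Theorem 3

Put $h=Jx$ and $y_i=x_ie^{-\beta x_ih_i}\cosh\beta h_i$. Summing over $x_i$ first gives, for any function $f$,
$$\mu(y_if)=\tfrac12\,\mu\big(f|_{x_i=1}-f|_{x_i=-1}\big). \tag{15}$$
Moreover, $\mu(y_i^2)=\mu(\cosh^2\beta h_i)$ has bounded expectation, as one sees by removing spin $i$. Hence $\mu((Bg\cdot y)^2)$ is tight for every bounded $B$ independent of $g$.

By (15), $\mu(yx^\top)=1$. Cauchy–Schwarz and (1) then show that, for $u=Bg$,
$$u^\top C^{-1}u\le Z_0\,\mu((u\cdot y)^2)=O(1). \tag{16}$$

**Part 1.** Let $\hat C$ and $\bar x$ be the empirical second moment and mean. Let $w^\lambda=(\lambda+C)^{-1}\nu(x)$, so that $\nu((w^\lambda\cdot x)^2)\le1$. For $u=Bg$ and $\phi=(\lambda+C)^{-1}u$, the normal equations give
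$$u\cdot(\hat w-w^\lambda)=\phi^\top(C-\hat C)\hat w+\phi\cdot(\bar x-\nu(x)).$$
We have $\mathbb E|(C-\hat C)\phi|^2\le(N/M)\,\phi^\top C\phi$, and $\phi^\top C\phi=O(1)$ by (16). Thus the right side is $o(1+|\hat w|)$. By (16) again, $u\cdot w^\lambda$ is bounded.

Suppose the claim fails. Along a subsequence, on an event of positive probability, we then have $\lambda_N\to\lambda$ and $\hat w=c_N(g+o(1))$. Taking $u=g$ shows that $c_N$ is bounded, so we may assume $c_N\to c$. The weak limit of $w^\lambda$ therefore has $W_0=c$.

Test the equation for $w^\lambda$ against simple vectors. By Lemma 3, for every $(a',W_0')\in\mathcal H_0$,
$$\lambda c\,\tau(W_0')+\sum_\gamma p_\gamma\Big[(a_\gamma-e)\big(a'_\gamma+\beta\tau(\chi_\gamma W_0')\big)+c\,\tau(\chi_\gamma W_0')\Big]=0,$$
where $e=1-\beta c(1-q)$. Varying $a'$ and using Proposition 2(3) gives $a_\gamma=e\tanh\beta b_\gamma$. Varying $W_0'$ then gives
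$$\lambda c+\sum_{\gamma>0}(p_\gamma+p_{-\gamma})\big(c-\beta e\operatorname{sech}^2\beta b_\gamma\big)\chi_\gamma=0 .$$

The diagonal of $C_\gamma$ is $1-m_{\gamma,i}^2$. Testing against polynomials in the $\mathsf m_\gamma$, we may therefore replace $\chi_\gamma$ by $1-\mathsf m_\gamma^2$ in this relation. Proposition 2(4) forces
$$c=\beta e\operatorname{sech}^2\beta b_\gamma\quad\text{for all }\gamma .$$
The numbers $c$ and $e$ cannot both vanish, so $|b_1|=|b_2|$. This has probability zero, because $(b_1,b_2)$ is a nondegenerate Gaussian pair.

**Part 2.** Let $L(w)=\nu(\Phi_{\rm PL}(w\cdot x))$. The estimator lies in a ball of radius $O(\lambda^{-1/2})$. By symmetrisation and contraction, the empirical loss differs from $L$ on this ball by at most $O(\sqrt{N/(M\lambda)})=o(\lambda)$. Hence
$$L(\hat w)-L(g)+\tfrac\lambda2\big(|\hat w|^2-|g|^2\big)\le o(\lambda).$$

The difference $L(\hat w)-L(g)$ is the mean relative entropy between the true and fitted conditional laws of $\sigma_0$. It is nonnegative, so $|\hat w|^2\le|g|^2+o(1)$, and it tends to zero. Put $\delta=\hat w-g$. Since $g\cdot x$ is tight, $\delta\cdot x\to0$ in probability under $\nu$, and by (1) also under $\mu$.

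Apply (15) to $f=\tanh(\delta\cdot x)$, multiply by $g_i$, and sum over $i$:
$$\mu\big((g\cdot y)\tanh(\delta\cdot x)\big)=(g\cdot\delta)\,\mu\big(\operatorname{sech}^2(\delta\cdot x)\big)+O\big(\max_i|g_i|\,|\delta|^2\big).$$
The left side vanishes by Cauchy–Schwarz, so $g\cdot\delta\to0$. Finally,
$$|\delta|^2=|\hat w|^2-|g|^2-2g\cdot\delta\le o(1).\qquad∎$$
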